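# A Short Proof of Best-of-Both-Worlds Bounds for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two best-of-both-worlds guarantees of Kuroki et al. (2024) for $K$-armed linear contextual bandits in dimension $d$. Their data-dependent guarantee is derived from two nested reductions around a truncated exponential weights method. We replace all three layers by one symmetry: draw two policies from exponential weights, play the first, and use the observed loss only if the two disagree on the current context. A single inequality then gives regret $\widetilde{\mathcal O}(dK\sqrt{\Lambda^*})$ in the adversarial regime, up to a lower-order term, and $\mathcal O((dK)^2\ln T/\Delta_{\min})$ in the stochastic regime, with square-root dependence on the corruption level. Here $\Lambda^*$ is the cumulative squared error of the loss predictions and $\Delta_{\min}$ is the minimum gap. The logarithmic factors improve, and the contexts need not be log-concave. For their second guarantee, which does not use the inverse covariance matrix, we keep their algorithm and give a short self-contained analysis.

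## 1 INTRODUCTION

In a $K$-armed linear contextual bandit, contexts are drawn i.i.d. and each arm has a loss that is linear in the context. If an adversary chooses the linear functions, the regret over $T$ rounds grows like $\sqrt T$ (Neu and Olkhovskaya, 2020). If they are fixed and the best arm always wins by a margin $\Delta_{\min}$, polylogarithmic regret is possible. A *best-of-both-worlds* (BoBW) algorithm attains both rates without being told which case it faces.

Kuroki et al. (2024) state two BoBW theorems for this problem. Their Theorem 1 has a data-dependent adversarial bound and assumes exact knowledge of certain expectations over the contexts. Its proof shows that a truncated exponential weights method is stable under importance weighting. It then places that method inside a Corral algorithm with bonuses, and places the result inside an epoch scheme that tracks a candidate arm. The analyses of the two outer layers are imported from Dann et al. (2023), and that of the truncation from Olkhovskaya et al. (2023).

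Their Theorem 2 concerns a follow-the-regularized-leader algorithm, FTRL-LC. It needs only a sampler for the contexts and the least eigenvalue $\lambda$ of their second-moment matrix.

In this work, we derive both guarantees from the basic inequality for exponential weights.

**Table 1:** Regret bounds, omitting constants and additive terms polylogarithmic in $T$. Each stochastic bound $R$ becomes $R+\sqrt{CR}$ at corruption level $C$. We write $c^2=(3Kd+2K\ln T/\lambda)\ln T$.

| reference | stochastic | adversarial | contexts |
|---|---|---|---|
| Kuroki et al., Theorem 1 | $\frac{(dK)^2}{\Delta_{\min}}\ln^2(dKT)\ln^3T$ | $dK\sqrt{\Lambda^*}\ln(dKT)\ln^2T$ | log-concave, exact expectations |
| Theorem 1 below | $\frac{(dK)^2}{\Delta_{\min}}\ln T$ | $dK\sqrt{\Lambda^*\ln T}$ | exact expectations |
| Kuroki et al., Theorem 2, and Theorem 2 below | $\frac{c^2}{\Delta_{\min}}\ln(KT)$ | $c\sqrt{T\ln K}$ | sampler, $\lambda$ known |

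**Contributions.** Theorem 1 attains the bounds of their Theorem 1, with fewer logarithms, for arbitrary loss predictors. It uses no epochs, candidate arm, Corral, importance-weighting stability or truncation. The algorithm differs from theirs. Some change is necessary, because their algorithm as printed can have linear regret against the best policy (Appendix B).

Theorem 2 is their Theorem 2, for the same algorithm and parameters. Apart from elementary facts, the only result that we use without proof is Prékopa's theorem on log-concave marginals.

**Techniques.** Our loss estimator changes sign when the two sampled policies are exchanged. On the event that they choose the same arm, the exchange leaves the loss unchanged. That event therefore contributes nothing to the mean of the estimator, and we discard it. The usual second-order bound then counts only the rounds with a disagreement. In each such round, at least one of two identically distributed arms is suboptimal, so the regret bounds itself.

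For Theorem 2 we follow the outline of Kuroki et al. and shorten its steps. One variational formula replaces both the Bregman divergence calculations and the case analysis for the entropy. A monotone recursion proves the variance bound for matrix geometric resampling, which they cite from Neu and Olkhovskaya (2020).

**Related work.** Representing a policy by its mean feature vector is due to Hanna et al. (2023). Closest to our first algorithm is the work of van Erven et al. (2025). They run the truncated continuous exponential weights of Ito et al. (2020) on these vectors, and obtain first-order adversarial bounds without log-concave contexts.

For linear bandits, Dann et al. (2023) and Ito and Takemura (2023a) obtain BoBW bounds by reducing the variance of the estimator near an optimal vertex. Our learning rate has the same form as in the latter paper. Ito and Takemura (2023b) reach a quadratic dependence on the dimension. These results need a gap between the extreme points of the action set, and $\Delta_{\min}$ does not supply one, since two policies may differ on a tiny set of contexts. Zhao and Tan (2026) treat infinite action sets under a sharpness condition.

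Kato and Ito (2023) analyze an algorithm close to FTRL-LC, and Li et al. (2025) extend the approach to semi-bandits. The entropy-dependent learning rate of FTRL-LC goes back to Ito et al. (2022). Kato and Ito (2025) obtain $\mathcal O(\ln T)$ stochastic regret with Tsallis entropy when the context set is finite.

Learning only when two sampled hypotheses disagree is the rule of query by committee (Seung et al., 1992). Estimators that vanish when two samples agree also appear in gradient estimation (Dong et al., 2020). We do not know of an earlier use of this device for BoBW bounds.

## 2 PROBLEM STATEMENT

Let $K\ge2$, and let the horizon $T\ge3$ be known. Round $t$ proceeds as follows:

- The environment fixes $\theta_t=(\theta_{t,1},\dots,\theta_{t,K})\in\mathbb R^{dK}$.
- A context $X_t\in\mathcal X\subseteq\mathbb R^d$ is drawn from $\mathcal D$, independently of $\theta_t$ and of the past.
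- The learner sees $X_t$, picks $A_t\in[K]$, and observes $\ell_t(X_t,A_t)$.

**Assumptions.** Contexts and the vectors $\theta_{t,a}$ have Euclidean norm at most $1$. The matrix $\Sigma=\mathbb E[XX^\top]$ has least eigenvalue $\lambda>0$. The loss is
$$\ell_t(x,a)=\langle x,\theta_{t,a}\rangle+\varepsilon_t(x,a)\in[-1,1],$$
where the noise has mean zero given the past, $\theta_t$, the context and the learner's randomization.

Let $\pi^*:\mathcal X\to[K]$ be a fixed policy of least expected total loss, and call that loss $L^*$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(X_t,A_t)-L^*.$$

**Adversarial regime.** Nothing more is assumed.

**Corrupted stochastic regime.** There are fixed vectors $\theta^\circ_a$ of norm at most $1$ such that $\sum_t\max_a\|\theta_{t,a}-\theta^\circ_a\|\le C$. Their optimal policy $\pi^\circ$ satisfies
$$\langle x,\theta^\circ_a-\theta^\circ_{\pi^\circ(x)}\rangle\ge\Delta_{\min}>0\qquad\text{for all }x\in\mathcal X,\ a\ne\pi^\circ(x).$$
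In particular $\Delta_{\min}\le2$. The stochastic regime is the case $C=0$. Kuroki et al. take $\pi^\circ=\pi^*$, which we do not need.

**Additional notation.** We write $\mathbb E_t$ for expectation given everything fixed at the start of round $t$, including $\theta_t$. The expected number of mistakes is
$$N=\sum_{t=1}^T\mathbb P\big(A_t\ne\pi^\circ(X_t)\big).$$

## 3 FOLLOW-THE-REGULARIZED-LEADER

The tools in this section are standard, and both theorems use them.

Fix a finite measure $\nu$. For a probability density $p$ with respect to $\nu$ and a bounded function $f$, put
$$H(p)=-\int p\ln p\,d\nu,\qquad \Gamma_p(f)=\ln \mathbb E_p\,e^{-(f-\mathbb E_pf)}.$$
For bounded $L$ and $\beta>0$, the Gibbs variational formula reads
$$\Phi(L,\beta):=\beta\ln\int e^{-L/\beta}d\nu=\max_q\big\{\beta H(q)-\mathbb E_qL\big\}.\tag{1}$$
Indeed, the expression in braces equals $\Phi(L,\beta)-\beta\,\mathrm{KL}(q\|p)$ for $p\propto e^{-L/\beta}$. This gives the regret bound for optimistic FTRL (Rakhlin and Sridharan, 2013) with the entropy regularizer.

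**Lemma 1.** *Let $f_t,m_t$ be bounded functions and $L_t=\sum_{s\le t}f_s$. Let $\beta_0=0$, let $\beta_t>0$ for $t\ge1$, and let $p_t\propto e^{-(L_{t-1}+m_t)/\beta_t}$. For every density $q$,*
$$\sum_{t=1}^T(\mathbb E_{p_t}f_t-\mathbb E_qf_t)\le-\beta_TH(q)+\sum_{t=1}^T(\beta_t-\beta_{t-1})H(p_t)+\sum_{t=1}^T\beta_t\Gamma_{p_t}\Big(\frac{f_t-m_t}{\beta_t}\Big).$$

*Proof.* Put $\Phi_t=\Phi(L_t,\beta_t)$ and $\Phi_0=0$. By the definition of $p_t$,
$$\Phi_t=\Phi(L_{t-1}+m_t,\beta_t)-\mathbb E_{p_t}(f_t-m_t)+\beta_t\Gamma_{p_t}\Big(\frac{f_t-m_t}{\beta_t}\Big).$$
By (1),
$$\Phi(L_{t-1}+m_t,\beta_t)=\beta_tH(p_t)-\mathbb E_{p_t}(L_{t-1}+m_t)\le\Phi_{t-1}+(\beta_t-\beta_{t-1})H(p_t)-\mathbb E_{p_t}m_t.$$
Sum over $t$ and use $\Phi_T\ge\beta_TH(q)-\mathbb E_qL_T$. ∎

The next lemma is the self-bounding argument (Wei and Luo, 2018; Zimmert and Seldin, 2021).

**Lemma 2.** *In the corrupted stochastic regime, if $R_T\le\sqrt{\kappa N}+b$ with $\kappa,b\ge0$, then*
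$$R_T\le\frac{\kappa}{\Delta_{\min}}+\sqrt{\frac{8\kappa C}{\Delta_{\min}}}+2b.$$

*Proof.* We may assume $R_T\ge0$. The regret is at least the regret against $\pi^\circ$, which is at least $\Delta_{\min}N-2C$. Hence
$$R_T\le\sqrt{\kappa R_T/\Delta_{\min}}+\sqrt{2\kappa C/\Delta_{\min}}+b.$$
The first term on the right is at most $R_T/2+\kappa/(2\Delta_{\min})$. ∎

Finally, for $v_t\ge0$ and with $0/0=0$,
$$\sum_{t=1}^T\frac{v_t}{\sqrt{v_1+\dots+v_t}}\le2\sqrt{v_1+\dots+v_T},\tag{2}$$
since each summand is at most twice the increment of the square root.

## 4 DATA-DEPENDENT BOUNDS

**Additional assumptions.** At the start of round $t$ the learner receives a predictor $m_t=(m_{t,1},\dots,m_{t,K})\in\mathbb R^{dK}$, with $|\langle X_t,m_{t,a}\rangle|\le1$ almost surely. Put
$$\xi_t=\ell_t(X_t,A_t)-\langle X_t,m_{t,A_t}\rangle\in[-2,2],\qquad\Lambda^*=\mathbb E\sum_{t=1}^T\xi_t^2.$$
In this section the learner can evaluate expectations under $\mathcal D$ exactly. It uses them only through the map $\Psi$ defined next (see Remark 1).

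**Policies as points.** Let $\phi(x,a)\in\mathbb R^{dK}$ have $x$ in block $a$ and zeros elsewhere. For a randomized policy $\pi$, define
$$\Psi(\pi)=\mathbb E_{X\sim\mathcal D}\sum_a\pi(a|X)\,\phi(X,a).$$
The expected loss of $\pi$ in round $t$ is $\langle\Psi(\pi),\theta_t\rangle\in[-1,1]$.

The range of $\Psi$ is bounded and convex, and it is not a single point because $\Sigma\succ0$. Let $\Omega$ be its relative interior, let $W$ be the span of $\Omega-\Omega$, and let $n=\dim W\le dK$. For each $y\in\Omega$, fix a policy $\pi_y$ with $\Psi(\pi_y)=y$. Any measurable choice works, and Lemma 6 gives an explicit one.

**Loss estimation.** Given a density $p$ on $\Omega$, let $Y,Y'\sim p$ be independent and let $Z=Y-Y'$. With inverses taken on $W$, define
$$V=\mathbb E[ZZ^\top],\qquad r(z)=\sqrt{z^\top V^{-1}z},\qquad U=\mathbb E\Big[\frac{ZZ^\top}{r(Z)}\Big],\qquad g_p(z)=\frac{2U^{-1}z}{r(z)},$$
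and set $g_p(0)=0$. Then $g_p$ is odd, and $\frac12\mathbb E[g_p(Z)Z^\top]$ is the orthogonal projection onto $W$. Dividing by $r(z)$, as in the $\ell_1$ position of Lewis (1978), keeps $g_p$ bounded without truncation.

> **Algorithm 1: Exponential weights with two draws.** For $t=1,\dots,T$:
>
> 1. Set $\beta_t=\big(64n+\frac1{\ln T}\sum_{s<t}D_s\xi_s^2\big)^{1/2}$.
> 2. Draw $Y_t,Y_t'$ independently from the density $p_t(y)\propto\exp\big(-\langle y,\,m_t+\sum_{s<t}\widehat\theta_s\rangle/\beta_t\big)$ on $\Omega$.
> 3. Observe $X_t$. Independently draw $A_t\sim\pi_{Y_t}(\cdot|X_t)$ and $A_t'\sim\pi_{Y_t'}(\cdot|X_t)$.
> 4. Play $A_t$. Set $D_t=\mathbf 1[A_t\ne A_t']$ and $\widehat\theta_t=m_t+D_t\,\xi_t\,g_{p_t}(Y_t-Y_t')$.

**Theoretical results.**

**Theorem 1.** *Algorithm 1 satisfies*
$$R_T\le33\,n\sqrt{\ln T\cdot\mathbb E\sum_{t=1}^TD_t\xi_t^2}+10\,n^{3/2}\ln T.\tag{3}$$
*Consequently, in the adversarial regime,*
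$$R_T=\mathcal O\Big(dK\sqrt{\Lambda^*\ln T}+(dK)^{3/2}\ln T\Big),$$
*and in the corrupted stochastic regime,*
$$R_T=\mathcal O\Bigg(\frac{(dK)^2\ln T}{\Delta_{\min}}+\sqrt{\frac{(dK)^2\,C\ln T}{\Delta_{\min}}}\Bigg).$$

Each term is at most the corresponding term in Theorem 1 of Kuroki et al. If the losses lie in $[0,1]$ and $m_t=0$, then $\Lambda^*\le L^*+R_T$. Solving (3) for $R_T$ gives a first-order bound.

**Corollary 1.** *For losses in $[0,1]$ and $m_t=0$, Algorithm 1 has $R_T=\mathcal O\big(dK\sqrt{L^*\ln T}+(dK)^2\ln T\big)$.*

**Remark 1.** Kuroki et al. assume that the matrices $\mathbb E[Q(a)^2XX^\top]$ are known exactly for the context-dependent action distributions $Q$ that their algorithm forms. We use exact first moments instead, and for more policies than the one being played. An oracle returning their matrices for arbitrary $Q$ would also suffice, since its traces determine the measure $\|x\|^2\mathcal D(dx)$ and hence $\Psi$. Like their theorem, ours is a regret bound that treats sampling and integration as exact. We do not analyze running time.

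**Regret analysis.** We first show that the rounds of agreement can be ignored at no cost in bias.

**Lemma 3.** *For every $u\in W$, $\ \mathbb E_t\langle u,\widehat\theta_t\rangle=\langle u,\theta_t\rangle$.*

*Proof.* Put $\delta=\theta_t-m_t$ and $g=g_{p_t}(Y_t-Y_t')$. Averaging over the noise replaces $\xi_t$ by $\langle\phi(X_t,A_t),\delta\rangle$.

Given $X_t$, the pairs $(Y_t,A_t)$ and $(Y_t',A_t')$ are i.i.d. Exchanging them changes the sign of
$$\mathbf 1[A_t=A_t']\,\langle\phi(X_t,A_t),\delta\rangle\,g,$$
so this vector has mean zero. Therefore
$$\mathbb E_t[D_t\xi_t\,g]=\mathbb E_t\big[\langle\phi(X_t,A_t),\delta\rangle\, g\big]=\mathbb E_t\big[\langle Y_t,\delta\rangle\, g\big]=\tfrac12\mathbb E_t\big[\langle Y_t-Y_t',\delta\rangle\, g\big].$$
The second equality uses $\Psi(\pi_y)=y$, and the third uses the exchange again. The last expression is the projection of $\delta$ onto $W$. ∎

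For stability we need a classical one-dimensional fact, proved as Lemma 7. If a real variable $\zeta$ has a symmetric log-concave density and $\sigma=\mathbb E|\zeta|$, then
$$\mathbb E\zeta^2\le2\sigma^2,\qquad\text{and}\qquad\ln\mathbb Ee^\zeta\le2\sigma^2\ \text{ whenever }\sigma^2\le\tfrac12.\tag{4}$$

**Lemma 4.** *If $p$ is log-concave, $z\in W$ and $|\tau|\le1/(4\sqrt n)$, then $\Gamma_p\big(\langle\,\cdot\,,\tau g_p(z)\rangle\big)\le16n\tau^2$.*

*Proof.* For $u\in W$, let $\sigma(u)=\mathbb E|\langle u,Z\rangle|$. If $u\ne0$, then $\langle u,Z\rangle$ has a symmetric log-concave density. By (4), the Cauchy–Schwarz inequality and $\mathbb E\,r(Z)^2=n$,
$$\tfrac12u^\top Vu\le\sigma(u)^2\le\mathbb E[r(Z)]\;u^\top Uu\le\sqrt n\;u^\top Uu.$$
Comparing the two ends gives $U^{-1}\preceq2\sqrt n\,V^{-1}$. Taking $u=g_p(z)$ with $z\ne0$ then gives
$$\sigma(g_p(z))^2\le4\sqrt n\,\frac{z^\top U^{-1}z}{r(z)^2}\le8n.$$
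By Jensen's inequality over $Y'$, the quantity to be bounded is at most $\ln\mathbb E\,e^{-\tau\langle g_p(z),Z\rangle}$. Since $8n\tau^2\le\frac12$, (4) applies. ∎

The proof also shows that $g_p(z)^\top Vg_p(z)\le16n$. Moreover $\|m_{t,a}\|^2\le1/\lambda$. By induction on $t$, the density $p_t$ has a deterministic positive lower bound and $\|\widehat\theta_t\|$ has a deterministic upper bound. So all the expectations that we take exist.

*Proof of Theorem 1.* Let $\nu$ be the uniform probability measure on $\Omega$, so that $H(p_t)\le0$. Put $y^*=\Psi(\pi^*)$, and let $q$ be uniform on $(1-\frac1T)y^*+\frac1T\Omega\subseteq\Omega$. Then $H(q)=-n\ln T$, and the mean $\bar y$ of $q$ satisfies $\langle\bar y-y^*,\theta_t\rangle\le2/T$.

Let $\mu_t$ be the mean of $p_t$. Since $\mu_t-\bar y\in W$, Lemma 3 gives
$$R_T=\mathbb E\sum_t\langle\mu_t-y^*,\theta_t\rangle\le2+\mathbb E\sum_t\langle\mu_t-\bar y,\widehat\theta_t\rangle.$$

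Apply Lemma 1 to the linear functions given by $\widehat\theta_t$ and $m_t$. Its middle sum is nonpositive because $\beta_t$ is nondecreasing. Lemma 4 applies with $\tau=D_t\xi_t/\beta_t$ because $\beta_t\ge8\sqrt n$. With $v_t=D_t\xi_t^2$, we obtain
$$\sum_t\langle\mu_t-\bar y,\widehat\theta_t\rangle\le\beta_T\,n\ln T+16n\sum_t\frac{v_t}{\beta_t}\le8n^{3/2}\ln T+33n\sqrt{\ln T\sum_tv_t}.$$
The last step uses (2) and $\beta_t^2\ln T\ge v_1+\dots+v_t$, which holds since $v_t\le4$. Jensen's inequality now gives (3).

The adversarial bound follows from $D_t\le1$. For the other bound, $D_t=1$ forces one of $A_t,A_t'$ to differ from $\pi^\circ(X_t)$, and these two events are equally likely. Hence
$$\mathbb E\sum_tv_t\le4\,\mathbb E\sum_tD_t\le8N.$$
Apply Lemma 2 with $\kappa=8\cdot33^2n^2\ln T$ and $b=10n^{3/2}\ln T$. The term $2b$ is absorbed because $\Delta_{\min}\le2$. ∎

## 5 UNKNOWN $\Sigma^{-1}$ CASE

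The learner now knows only $\lambda$ and can draw samples from $\mathcal D$.

**The method.** We recall FTRL-LC from Kuroki et al. (2024). It draws $A_t\sim\pi_t(\cdot|X_t)$, where
$$p_t(a|x)\propto\exp\Big(-\frac1{\beta_t}\sum_{s<t}\langle x,\widetilde\theta_{s,a}\rangle\Big),\qquad\pi_t(a|x)=(1-\gamma_t)p_t(a|x)+\frac{\gamma_t}K.$$

**Loss estimation.** Matrix geometric resampling (Neu and Olkhovskaya, 2020) draws $M_t$ fresh independent pairs $X^{(j)}\sim\mathcal D$, $A^{(j)}\sim\pi_t(\cdot|X^{(j)})$. With $B_{j,a}=\mathbf 1[A^{(j)}=a]X^{(j)}X^{(j)\top}$, it sets
$$G_{t,a}=\frac12\sum_{k=0}^{M_t}\prod_{j=1}^k\Big(I-\frac12B_{j,a}\Big),\qquad\widetilde\theta_{t,a}=G_{t,a}X_t\,\ell_t(X_t,A_t)\,\mathbf 1[A_t=a].$$

**Learning rate.** Let $h_t=H(p_t(\cdot|X_t))$ be the Shannon entropy, and let $\mathcal H_t=h_1+\dots+h_t$ with $\mathcal H_0=0$. Put
$$c=\sqrt{\Big(3Kd+\frac{2K\ln T}\lambda\Big)\ln T},\qquad\underline\beta=\frac{8K\ln T}\lambda>2.$$
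With their recursion unrolled, the parameters of FTRL-LC are
$$\beta_t=\max\Big\{\underline\beta,\ \sum_{s=0}^{t-1}\frac c{\sqrt{\ln K+\mathcal H_s}}\Big\},\qquad\gamma_t=\frac{4K\ln t}{\lambda\beta_t},\qquad M_1=1,\quad M_t=\lceil\beta_t\rceil\ \ (t\ge2).$$
In particular $2\gamma_t\le\underline\beta/\beta_t\le1$, so $p_t\le2\pi_t$.

**Theoretical results.**

**Theorem 2** (Kuroki et al., 2024, Theorem 2). *In the adversarial regime, FTRL-LC satisfies*
$$R_T=\mathcal O\Bigg(\sqrt{TK\Big(d+\frac{\ln T}\lambda\Big)\ln K\ln T}+\frac{K\ln K\ln T}\lambda\Bigg).$$
*In the corrupted stochastic regime it satisfies $R_T=\mathcal O\big(R^{\rm sto}+\sqrt{CR^{\rm sto}}\big)$, where*
$$R^{\rm sto}=\frac K{\Delta_{\min}}\Big(d+\frac{\ln T}\lambda\Big)\ln(KT)\ln T.$$

**Regret analysis.** One lemma controls the size, bias and variance of the estimator. Its monotonicity argument is borrowed from the analysis of stochastic gradient descent for least squares (Jain et al., 2017).

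**Lemma 5.** *Let $B_1,B_2,\dots$ be i.i.d. symmetric $d\times d$ matrices with $0\preceq B_j\preceq I$ and mean $S$. Let $P_j=I-B_j/2$, $\bar P=I-S/2$ and $G=\frac12\sum_{k=0}^MP_1\cdots P_k$. Then*
$$\|G\|_{\rm op}\le\frac{M+1}2,\qquad\mathbb E[G]\,S=I-\bar P^{M+1},\qquad\mathbb E\operatorname{tr}(SGSG^\top)\le\frac{4d}3.$$

Reversing the order of the products transposes $G$ and changes none of these statements.

*Proof.* The first claim follows from $\|P_j\|_{\rm op}\le1$, and the second is a geometric sum.

For the third, define $G_0=0$ and $G_{k+1}=\frac12I+P_{k+1}G_k$, so that $G$ has the law of $G_{M+1}$. Put $Q_k=\mathbb E[G_kSG_k^\top]$. Expanding, and using $\mathbb E[G_k]S=I-\bar P^k$, we get
$$Q_{k+1}=\mathbb E[P_1Q_kP_1]+\big(I-S/4-\bar P^{k+1}\big).$$
The term in parentheses is nondecreasing in $k$ and at most $I$. Since $Q_0=0\preceq Q_1$, induction gives $Q_k\preceq Q_{k+1}$ for all $k$. Taking traces and using $P_1^2\preceq I-\frac34B_1$,
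$$\operatorname{tr}Q_k\le\operatorname{tr}Q_{k+1}\le\operatorname{tr}Q_k-\tfrac34\operatorname{tr}(SQ_k)+d.$$
Thus $\operatorname{tr}(SQ_k)\le4d/3$. ∎

*Proof of Theorem 2.* Following Neu and Olkhovskaya (2020), take a ghost context $X_0\sim\mathcal D$ independent of the whole interaction. Apply Lemma 1 with counting measure on $[K]$, with $m_t=0$ and $f_t(a)=\langle X_0,\widetilde\theta_{t,a}\rangle$. Let $q$ be the point mass at $\pi^*(X_0)$, so that $H(q)=0$. We take expectations term by term, using Lemma 5 with
$$S_a=\mathbb E_t\big[\pi_t(a|X_0)X_0X_0^\top\big]\succeq\frac{\gamma_t\lambda}KI=\frac{4\ln t}{\beta_t}I.$$

*The left side.* We have $\mathbb E_t\widetilde\theta_{t,a}=\mathbb E_t[G_{t,a}]S_a\theta_{t,a}$. This is within distance $e^{-2M_t\ln t/\beta_t}\le t^{-2}$ of $\theta_{t,a}$. Playing $\pi_t$ in place of $p_t$ costs at most $2\gamma_t\le\underline\beta/\beta_t$. So the left side has expectation at least $R_T-4-\underline\beta\,\mathbb E\sum_t1/\beta_t$.

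*The last sum.* Since $|f_t|\le(M_t+1)/2\le\beta_t$, the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ bounds its $t$-th term by $\frac2{\beta_t}\sum_a\pi_t(a|X_0)f_t(a)^2$. Moreover,
$$\mathbb E_t\sum_a\pi_t(a|X_0)f_t(a)^2=\sum_a\mathbb E_t\big[\widetilde\theta_{t,a}^\top S_a\widetilde\theta_{t,a}\big]\le\sum_a\mathbb E_t\operatorname{tr}\big(S_aG_{t,a}S_aG_{t,a}^\top\big)\le\frac{4Kd}3.$$

*The entropy sum.* The quantities $\beta_t$, $\beta_{t-1}$ and $p_t$ are fixed before round $t$. So we may replace $H(p_t(\cdot|X_0))$ by $h_t$ under the expectation.

Together these give
$$R_T\le4+\mathbb E\sum_t(\beta_t-\beta_{t-1})h_t+(3Kd+\underline\beta)\,\mathbb E\sum_t\frac1{\beta_t}.\tag{5}$$

Since $h_t\le\ln K=h_1$, we have $\mathcal H_t\le\ln K+\mathcal H_{t-1}\le2\mathcal H_T$. Hence
$$\beta_t-\beta_{t-1}\le\frac c{\sqrt{\mathcal H_t}}+\underline\beta\,\mathbf 1[t=1],\qquad\beta_t\ge\frac{ct}{\sqrt{2\mathcal H_T}}.$$
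By (2), the first sum in (5) is at most $2c\sqrt{\mathcal H_T}+\underline\beta\ln K$. The second is at most $3\sqrt{\mathcal H_T}\ln T/c$, and $(3Kd+\underline\beta)\ln T\le4c^2$. By Jensen's inequality,
$$R_T\le14c\sqrt{\mathbb E\,\mathcal H_T}+\underline\beta\ln K+4.$$

The adversarial bound follows from $\mathcal H_T\le T\ln K$. For the other bound, use (1) with $\beta=1$ and $L(a)=\ln(KT)\,\mathbf 1[a\ne\pi^\circ(X_t)]$. It gives
$$h_t\le\ln(KT)\sum_{a\ne\pi^\circ(X_t)}p_t(a|X_t)+\frac1T.$$
As $p_t\le2\pi_t$, we get $\mathbb E\,\mathcal H_T\le2N\ln(KT)+1$. Apply Lemma 2 with $\kappa=392c^2\ln(KT)$ and $b=14c+\underline\beta\ln K+4=\mathcal O(\kappa)$, and use $\Delta_{\min}\le2$. ∎

## 6 CONCLUSIONS

A second, unplayed draw turns continuous exponential weights into a BoBW algorithm. Inequality (3) contains both the data-dependent bound and the self-bounding property, so no reduction is needed. The same two lemmas of Section 3 also give a short analysis of FTRL-LC.

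Algorithm 1 relies on exact expectations over the contexts. It would be useful to know whether (3) survives when $\Psi$ must be estimated from the observed contexts alone, and whether its factor $dK$ can be reduced.

## A USEFUL LEMMAS

The first lemma supplies the policies $\pi_y$ of Section 4.

**Lemma 6.** *For $y\in\Omega$, the function*
$$J(w)=\mathbb E\ln\sum_ae^{\langle w,\phi(X,a)\rangle}-\langle w,y\rangle$$
*has a unique minimizer $w(y)$ on $W$, and it is continuous in $y$. The policy $\pi_y(a|x)\propto e^{\langle w(y),\phi(x,a)\rangle}$ satisfies $\Psi(\pi_y)=y$.*

*Proof.* We have $J(w)\ge\sup_{y'\in\Omega}\langle w,y'-y\rangle$. Since $\Omega$ is relatively open, $J$ is coercive on $W$.

The second derivative of $J$ in direction $u$ is the expected variance of $\langle u,\phi(X,a)\rangle$ over $a$, under a distribution of full support. It vanishes only if this quantity almost surely does not depend on $a$, which forces $u\perp W$. So the minimizer is unique, and it is continuous in $y$ by the implicit function theorem.

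At the minimizer, the gradient $\Psi(\pi_y)-y$ both lies in $W$ and is orthogonal to $W$, so it is zero. ∎

Prékopa's (1973) theorem states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Hence differences of independent log-concave vectors, and their nonzero linear functionals, have log-concave densities. It also follows that a log-concave density on $\mathbb R$ has a log-concave tail function. The next lemma is the classical comparison with the exponential law (Barlow et al., 1963).

**Lemma 7.** *If $\zeta$ has a symmetric log-concave density on $\mathbb R$ and $\sigma=\mathbb E|\zeta|$, then $\mathbb E|\zeta|^k\le k!\,\sigma^k$ for all integers $k\ge1$. In particular, (4) holds.*

*Proof.* For $s\ge0$, let $F(s)=\mathbb P(|\zeta|>s)=2\,\mathbb P(\zeta>s)$. The difference $F(s)-e^{-s/\sigma}$ has integral zero. The function $\ln F(s)+s/\sigma$ is concave and vanishes at $0$, so the difference is nonnegative up to some finite $s_0$ and nonpositive afterwards. Thus
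$$\mathbb E|\zeta|^k-k!\,\sigma^k=\int_0^\infty k\,(s^{k-1}-s_0^{k-1})\big(F(s)-e^{-s/\sigma}\big)\,ds\le0.$$
The case $k=2$ is the first part of (4). For $\sigma^2\le\frac12$, symmetry gives
$$\mathbb Ee^\zeta=\mathbb E\cosh\zeta\le\sum_{j\ge0}\sigma^{2j}\le1+2\sigma^2,$$
which is the second part. ∎

## B WHY THE ALGORITHM OF THEOREM 1 IS CHANGED

In the Corral layer of Kuroki et al. (2024, Algorithm 5), the learner randomizes between a candidate arm $\widehat a$ and a base algorithm that runs on $[K]\setminus\{\widehat a\}$. The mixing probabilities depend on the current context only through the predictions $\langle X_t,m_{t,a}\rangle$.

Take $K=2$ and $m_t=0$. The base algorithm then has one arm, so $A_t$ is independent of $X_t$. Let $d=1$, let $X_t$ be uniform on $[-1,1]$, which is log-concave, and let $\theta_{t,1}=1$ and $\theta_{t,2}=-1$. In each round the learner has expected loss $0$, while the best policy has expected loss $-\mathbb E|X_t|=-\frac12$. Hence $R_T=T/2$.

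The cause is that this reduction compares the learner with a fixed arm, whereas $R_T$ compares it with a policy. Algorithm 1 competes with policies directly, and Theorem 1 shows that the bounds stated by Kuroki et al. are attainable. The example does not affect their Theorem 2.
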